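# A Short Proof of Optimal Convergence Speed for Adaptive Predictive Feedback Chaos Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive feedback control makes an unstable periodic orbit attracting, at a speed that depends on one control parameter. Bick, Timme, and Kolodziejski gave an algorithm that tunes this parameter online. We give a short proof of their main theorem under their assumptions: the trajectory starts in a ball around the unstable point on which the initial control map contracts, and the norm of the derivative obeys a Lipschitz condition at that point. The algorithm then minimizes a norm bound for the spectral radius. If the norm is minimal at the optimal parameter, the optimal asymptotic speed is reached. The proof consists of one induction and the observation that the algorithm keeps a running minimum. It also gives an explicit geometric bound on the distance from the optimum.

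## I. Introduction

The periodic orbits inside a chaotic attractor are unstable, and chaos control aims to make one of them attracting. The method of Ott, Grebogi, and Yorke [1] does this using the location and linearization of the orbit. Predictive feedback control (PFC) [2, 3] does not need the location. It mixes the current state with a predicted one, and belongs to the stabilizing transformations of Schmelcher and Diakonos [4].

The mixing parameter decides how quickly the orbit is reached, which matters in applications such as robotics [5]. Bick, Timme, and Kolodziejski [6] introduced a rule that adapts it along the trajectory. Their main result [6, Theorem III.7] is local. It says that, under a Lipschitz condition, the rule minimizes an upper bound for the spectral radius, and that for a minimal norm it achieves the optimal speed. Later work accelerates PFC by stalling the control [7, 8]. Online tuning has also been studied for averaged operators [9] and, using running extrema of curvature estimates, for gradient descent on quadratics [10]. These works concern other algorithms, and we know of no proof of the theorem besides the original one.

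That proof has three stages. One lemma shows that updates of the parameter preserve contraction. A second lemma, by a limiting argument restarted after each update, aims to show that updates keep occurring. Optimality of the limit is then attributed to the construction, without an estimate.

Here we replace the last two stages by one identity: the contraction constant stored by the algorithm is the minimum of all constants proposed so far. It is therefore no larger than the current proposal, whether or not an update takes place, and the current proposal tends to the optimum. For the first stage we use the estimate of [6, Lemma III.3], which we prove in full.

Section II fixes notation, and Section III contains the algorithm and the proof. Section IV gives two examples, on which the proof does not depend, and Section V concludes.

## II. Preliminaries

Let $f:\mathbb R^n\to\mathbb R^n$ be differentiable with fixed point $x^*$. Points of period $p$ are covered by passing to the $p$-th iterate. The control map
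$$g_\mu=\mathrm{id}+\mu(f-\mathrm{id})$$
fixes $x^*$ for every $\mu$, and $g_1=f$. If $\chi_1,\dots,\chi_n$ are the eigenvalues of $\mathrm df|_{x^*}$, the spectral radius of $\mathrm dg_\mu|_{x^*}$ is
$$\rho(\mu)=\max_j|1+\mu(\chi_j-1)|.$$

As in [6], $x^*$ is an unstable point that has been stabilized by some $\mu_0>0$. We use this only in the form
$$\rho(\mu_0)<1\le\rho(1).\tag{A0}$$
For $|\chi|\ge1$ and $\mu\ge1$ we have $|1+\mu(\chi-1)|\ge\mu|\chi|-(\mu-1)\ge1$. Hence
$$\rho(\mu)\ge1\qquad\text{for }\mu=0\text{ and for all }\mu\ge1.\tag{1}$$
So $\rho$ attains its minimum $\lambda_\infty$ over $\mu>0$ at some $\mu_\infty\in(0,1)$. This optimal parameter is unique: no $\chi_j$ equals $1$, so $\rho^2$ is a maximum of finitely many strictly convex quadratics.

Fix a norm on $\mathbb R^n$, give matrices the induced operator norm, and put
$$\nu(\mu)=\big\|\mathrm dg_\mu|_{x^*}\big\|,\qquad \nu_*=\min_{0\le\mu\le1}\nu(\mu).$$
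Since an operator norm dominates the spectral radius, $\rho\le\nu$. This is the upper bound that the algorithm is meant to minimize.

## III. Convergence of the Adaptation Method

### A. Contraction near the fixed point

Our only tool is the mean value inequality: if $h$ is differentiable and $\|\mathrm dh\|\le L$ on the segment from $x$ to $y$, then $\|h(x)-h(y)\|\le L\|x-y\|$.

Let $B$ be the open ball of radius $\varepsilon$ around $x^*$. Assume that there are constants $K\ge0$ and $L_0<1$ such that, for all $x\in B$ and $\mu\in[0,1]$,
$$\Big|\,\big\|\mathrm dg_\mu|_x\big\|-\nu(\mu)\Big|\le K\|x-x^*\|,\tag{A1}$$
$$\big\|\mathrm dg_{\mu_0}|_x\big\|\le L_0.\tag{A2}$$
By (1) and (A2), $\nu_*$ is also the minimum of $\nu$ over all $\mu>0$.

**Remark 1.** These assumptions are those of [6]. Condition (A1) is their Condition (4), and (A2) is their choice of $\varepsilon,\lambda_0,\delta_0$ with $L_0=\lambda_0+\delta_0$. We do not shrink the ball. The instability in (A0) is their standing setting and cannot be omitted. For example, $f(x)=x/2$ has $\lambda_\infty=0$ at $\mu_\infty=2$, while no parameter in $(0,1)$ gives a rate below $1/2$.

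The following is [6, Algorithm III.2]. The quantities $\lambda_k$ and $\delta_k$ used there affect the iteration only through their sum $L_k$.

**Algorithm 2.** Let $x_0\in B$. For $k=1,2,\dots$ carry out these steps.

*Step 1 (Iterate).* Compute
$$x_k=g_{\mu_{k-1}}(x_{k-1}),\qquad r_k=\frac{L_{k-1}}{1-L_{k-1}}\,\|x_k-x_{k-1}\|.$$

*Step 2 (Optimize).* Seek the largest minimizer of
$$l_k(\mu)=\big\|\mathrm dg_\mu|_{x_k}\big\|+2Kr_k$$
among the $\mu\in(0,1)$ with $l_k(\mu)<L_{k-1}$.

*Step 3 (Update).* If it exists, call it $\mu_k$ and set $L_k=l_k(\mu_k)$. Otherwise keep $\mu_k=\mu_{k-1}$ and $L_k=L_{k-1}$.

In either case $0\le L_k\le L_{k-1}<1$. We write $e_k=\|x_k-x^*\|$.

**Lemma 3.** *Under (A1) and (A2), for every $x_0\in B$ and $k\ge0$,*
$$\big\|\mathrm dg_{\mu_k}|_x\big\|\le L_k\quad\text{whenever }\|x-x^*\|\le e_k,\tag{2}$$
$$e_{k+1}\le L_ke_k\quad\text{and}\quad e_{k+1}\le r_{k+1}.\tag{3}$$

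*Proof.* For $k=0$, (2) follows from (A2). Suppose that $x_k\in B$ and that (2) holds for $k$. The mean value and triangle inequalities give
$$e_{k+1}\le L_ke_k\le L_k\big(e_{k+1}+\|x_{k+1}-x_k\|\big).$$
This yields (3) and $x_{k+1}\in B$. If the parameter is kept, (2) holds for $k+1$ because $e_{k+1}\le e_k$. If it is updated and $\|x-x^*\|\le e_{k+1}$, then (A1) at $x$ and at $x_{k+1}$ gives
$$\big\|\mathrm dg_{\mu_{k+1}}|_x\big\|\le\big\|\mathrm dg_{\mu_{k+1}}|_{x_{k+1}}\big\|+2Ke_{k+1}\le l_{k+1}(\mu_{k+1})=L_{k+1}.\qquad\square$$

The bound $e_k\le r_k$ is the classical a posteriori estimate for contractions.

### B. From contraction to optimality

**Definition 4.** As in [6], the norm is *minimal* for a matrix $M$ if $\|M\|$ equals the spectral radius of $M$.

We can now state [6, Theorem III.7] in quantitative form.

**Theorem 5.** *Assume (A0)–(A2). For every $x_0\in B$, Algorithm 2 gives $x_k\to x^*$ with $e_{k+1}\le L_ke_k$, and for all $k\ge1$*
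$$\nu_*\le\nu(\mu_k)\le L_k\le\nu_*+3Kr_k\le\nu_*+\frac{6K\varepsilon}{1-L_0}\,L_0^k.\tag{4}$$
*Thus the algorithm minimizes the upper bound $\nu$ for the spectral radius.*

*If the norm is minimal for $\mathrm dg_{\mu_\infty}|_{x^*}$, then $\mu_k\to\mu_\infty$ and $\rho(\mu_k)\to\lambda_\infty$, and convergence is at least linear with asymptotic speed $\lambda_\infty$:*
$$e_{k+1}\le\big(\lambda_\infty+O(L_0^k)\big)\,e_k.\tag{5}$$

*Proof.* By (A1) and $e_k\le r_k$,
$$\nu\le l_k\le\nu+3Kr_k\qquad\text{on }[0,1].\tag{6}$$
In particular $l_k(0),l_k(1)\ge1$ by (1). So if $\min_{[0,1]}l_k<L_{k-1}$, the minimizers form a nonempty compact subset of $(0,1)$, and Step 2 returns the largest. Otherwise Step 2 returns nothing. In both cases
$$L_k=\min\Big\{L_{k-1},\ \min_{[0,1]}l_k\Big\}.\tag{7}$$
Now (6) and (7) give $L_k\le\nu_*+3Kr_k$, while (2) at $x=x^*$ gives $\nu(\mu_k)\le L_k$. By (3) we have $e_k\le\varepsilon L_0^k$ and
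$$r_k\le\frac{2L_{k-1}e_{k-1}}{1-L_0}\le\frac{2\varepsilon L_0^k}{1-L_0}.\tag{8}$$
This proves the first part.

For a minimal norm, $\lambda_\infty\le\nu_*\le\nu(\mu_\infty)=\lambda_\infty$. Hence (5) follows from (3) and (4), and $\lambda_\infty\le\rho(\mu_k)\le L_k\to\lambda_\infty$. Every accumulation point of $(\mu_k)\subset[0,1]$ therefore minimizes $\rho$, and so equals $\mu_\infty$. $\square$

**Remark 6.** The proof never asks when updates occur, which is the subject of [6, Lemma III.4]. It therefore also covers the cases in which they stop. For example, if $K=0$ or $x_0=x^*$, then (4) gives $L_1=\nu_*$, and no later step is an update.

**Remark 7.** Two refinements follow at once. If $\nu_*>0$, then $\prod_j(L_j/\nu_*)$ converges by (4), so $e_k=O(\nu_*^k)$. If $\nu_*=0$, then (4) and (8) show that the error bounds $u_k=L_ke_k\ge e_{k+1}$ converge quadratically:
$$u_{k+1}\le\frac{6K}{1-L_0}\,u_k^2.$$
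The second case always occurs for $n=1$, where $\nu=\rho$ vanishes at $\mu_\infty=1/(1-f'(x^*))$.

## IV. Adaptive PFC for Two Quadratic Maps

### A. The logistic map

For $f(x)=4x(1-x)$ and $x^*=3/4$ we have $g_\mu'(x)=1+\mu(3-8x)$ and $\nu(\mu)=|1-3\mu|$. Conditions (A0)–(A2) hold with $K=8$, $\mu_0=\varepsilon=1/4$, and $L_0=3/4$. For every $x_0\in(1/2,1)$, Theorem 5 gives
$$|\mu_k-1/3|\le16\,(3/4)^k,$$
and the quadratic error bound of Remark 7 applies.

### B. A map of the complex plane

For an arbitrary norm, Theorem 5 gives convergence of the values $\nu(\mu_k)$. By compactness, the parameters $\mu_k$ converge whenever $\nu$ has only one minimizer. The proof in [6], though not the theorem stated there, speaks of a limit of $\mu_k$ for every norm. The following example shows that this cannot be added to the theorem.

Put $c=\sqrt2-1$ and give $\mathbb C=\mathbb R^2$ the norm
$$\|s+it\|=\max\{|s|+c|t|,\ c|s|+|t|\}.$$
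Its unit ball is the convex hull of the eighth roots of unity and is closed under multiplication. Hence multiplication by $w$ has operator norm $\|w\|$.

Let $f(z)=z+az+z^2$ with $a=2(ci-1)$. The fixed point $0$ is repelling, and $\nu(\mu)=\|1+\mu a\|$ takes its minimum $c$ exactly on $J=[2^{-3/2},1/2]$. Condition (A1) holds with constant $2$, and hence also with $K=4$. Run the algorithm with $K=4$, $\mu_0=1/2$, $\varepsilon=1/10$, $L_0=c+1/10$, and any nonzero $z_0\in B$.

The quotient $z_{k+1}/z_k=1+\mu_k(a+z_k)$ has norm at least $c-1/10$, so $r_k\ge e_k>0$. Using (A1) with constant $2$, the minimum $m_k$ of $l_k$ on $[0,1]$ satisfies
$$c+6r_k\le m_k\le c+10r_k.\tag{9}$$
In particular, $L_k>c$ for all $k$.

Suppose that $\mu_k$ converges. Its limit lies in $J$, so $z_{k+1}/z_k\to w$ with $\|w\|=c$ and $\arg w\in[\pi/4,\pi/2]$. Then also $(z_{k+1}-z_k)/(z_k-z_{k-1})\to w$, so $\limsup r_{k+1}/r_k\le c<3/5$. By (9), $m_k$ eventually decreases strictly to $c$. By (7), every sufficiently late step is then an update, so $\mu_k$ minimizes $l_k$.

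Take $\alpha<\beta$ in the interior of $J$. For large $k$ and $\mu\in[\alpha,\beta]$,
$$l_k(\mu)=c+8r_k+2\mu\,(c\operatorname{Re}z_k+\operatorname{Im}z_k).$$
The increments of $\arg z_k$ tend to $\arg w$, so this slope is positive infinitely often and negative infinitely often. Since $l_k$ is convex, $\mu_k\le\alpha$ in the first case and $\mu_k\ge\beta$ in the second. This contradicts convergence.

## V. Discussion

Under (A0)–(A2), the adaptation method works for a simple reason. Every proposed constant $l_k(\mu)$ bounds the derivative of $g_\mu$ on a ball containing the rest of the trajectory, and exceeds $\nu(\mu)$ by at most $3Kr_k$. The algorithm retains the smallest constant it has seen. Convergence, optimality, and the rate in (4) all follow from this. Since $L_k$ and $r_k$ are known during the run, (4) also gives the computable enclosure $L_k-3Kr_k\le\nu_*\le L_k$.

Like the original, the theorem is local, and it identifies $\nu_*$ with $\lambda_\infty$ only for a minimal norm. Choosing such a norm online is a separate problem that we have not addressed.
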